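\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\title{On balanced cuts and Dasgupta's objective on trees: a proof by double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On balanced cuts and Dasgupta's objective on trees}
\institute{}

\newcommand{\DCcost}{\mathsf{DC\text{-}value}}

\begin{document}

\maketitle

\begin{abstract}
Recursively cutting a tree at a most balanced edge is known to give a
2-approximation of Dasgupta's objective for hierarchical clustering.
Earlier proofs restrict an optimal solution to the two sides of a cut and
continue by induction. We give a proof by a single double count over the paths
of the input tree. It uses no induction, no modification of clustering trees,
and no structural property of optimal ones.
Adding a standard entropy estimate, we also recover the tight ratio $3/2$ for
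vertex-weighted trees, whose known proof has seven cases.
\end{abstract}

\section{Introduction}

A hierarchical clustering splits a data set into smaller and smaller parts
until only single items remain. When similarities are given by the edges of a
graph, the objective of Dasgupta~\cite{Das16}, here called $\DCcost$, charges
each edge the size of the part in which it is cut. The natural heuristic is to
split along a sparsest cut and recurse, and with exact sparsest cuts this
achieves a constant ratio~\cite{CC17}. On a tree it becomes the \emph{balanced
cut algorithm}: delete an edge that divides the vertices as evenly as possible,
and continue in both components.

H{\o}gemo, Bergougnoux, Brandes, Paul and Telle~\cite{HBBPT21} proved that this
algorithm is a 2-approximation on every tree. They first use tree rotations to
show that the clusters of an optimal solution are connected, which yields a
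recursive formula for the optimum. They then bound the decrease of the optimum
when an arbitrary edge is deleted, sharpen the bound for a balanced edge by an
induction with cases, and finish with a second induction.

The same algorithm had been studied as a strategy for searching in a
vertex-weighted tree, a model in which clusters are connected by definition.
There, Cicalese, Jacobs, Laber and Molinaro obtained the ratio~2 by turning an
optimal search tree into the greedy one through restrictions to
subtrees~\cite{CJLM11}. They later improved the ratio to $1.62$ and gave
weighted instances on which it approaches $3/2$~\cite{CJLM14}.
H{\o}gemo~\cite{Hog24} closed the gap by proving the ratio $3/2$. His argument
subdivides edges of an optimal solution and rebuilds the result step by step,
with seven cases, one of which has four subcases.

We prove the theorem of~\cite{HBBPT21} without transforming any solution. The
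algorithm pays for both sides of each of its cuts, so it is enough to show that
the larger sides add up to at most the optimum. To see this, we let every path
of the input tree make one payment. The payments sum to the total size of the
larger sides, and each unit of cost of an arbitrary clustering tree receives at
most~1. As the clustering tree is arbitrary, the question of whether optimal
clusters are connected never comes up. The ratio $3/2$ then follows because the
smaller sides add up to at most half of the entropy lower bound.

Several ingredients have precedents. The inequality for the larger sides
(Lemma~\ref{lem:large}) also follows by iterating the balanced-edge lemma
of~\cite{HBBPT21}. Lemma~\ref{lem:top} is the edge version of a standard fact
on elimination trees, see e.g.~\cite[Lemma~2.1]{BGKK23}. Spreading the cost of
a cut over the pairs it separates is familiar from multicommodity
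flows~\cite{LR99}. The entropy lower bound goes back to Shannon~\cite{Sha48}
and has been used for searching in trees~\cite{LM11}, and our estimate of the
entropy of a split is classical for weight-balanced trees, see
e.g.~\cite{Hor77}. What we contribute is the direct count, and the observation
that bounding the two sides separately gives the tight ratio.

Section~\ref{sec:defs} contains the definitions and one observation on
clustering trees. Section~\ref{sec:two} proves the ratio~2.
Section~\ref{sec:weights}, which is not needed for that result, treats vertex
weights and the ratio $3/2$. None of the proofs relies on a cited result.

\section{Preliminaries}\label{sec:defs}

Throughout, $G$ is an unrooted tree on $n$ vertices, and a \emph{subtree} of
$G$ is a connected subgraph. Paths are undirected and have at least one edge.
Logarithms are in base~2.

\begin{definition}[Clustering tree, $\DCcost$]
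A \emph{clustering tree} of $G$ is a rooted tree $T$ whose leaves are the
vertices of $G$ and whose internal nodes have two children each. The
\emph{cluster} of a node is the set of leaves descending from it. For
$f\in E(G)$, let $C_f$ be the smallest cluster of $T$ containing both ends
of~$f$. Then
\[
  \DCcost(G,T)=\sum_{f\in E(G)}|C_f|,
\]
and $\DCcost(G)$ is the minimum of this sum over all clustering trees of $G$.
\end{definition}

Grouping the edges $f$ by their cluster $C_f$ gives the sum over internal nodes
used in~\cite{HBBPT21}. Note that clusters need not induce connected subgraphs.

\begin{definition}[Balanced clustering]
An edge of a tree is \emph{balanced} if its deletion minimizes the size of the
larger component or, equivalently, maximizes the size of the smaller one.
Starting from $G$, the balanced cut algorithm deletes one edge at a time,
always a balanced edge of a current component, until no edge is left. Ties are
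broken arbitrarily. The vertex sets of the components that occur are the
clusters of a clustering tree $\hat T$, called a \emph{balanced clustering}
of~$G$.
\end{definition}

We fix a run of the algorithm, with output $\hat T$, and an arbitrary
clustering tree $T$ to compare it with. The notation $C_f$ always refers
to~$T$. Let $G[e]$ be the component from which the algorithm deletes the
edge~$e$, and let $s_e\le\ell_e$ be the sizes of the two components of
$G[e]-e$. By definition,
\begin{equation}\label{eq:cost}
  \DCcost(G,\hat T)=\sum_{e\in E(G)}(s_e+\ell_e).
\end{equation}
The following is all that we need to know about $T$.

\begin{lemma}\label{lem:top}
Every subtree $H$ of $G$ with at least two vertices has an edge $f$ such that
$V(H)\subseteq C_f$.
\end{lemma}
\begin{proof}
Take the lowest node of $T$ whose cluster $C$ contains $V(H)$. The clusters of
both its children meet $H$. Since $H$ is connected, some edge $f$ of $H$ joins
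these two clusters, and then $C_f=C$.
\qed\end{proof}

\section{Balanced Clusterings of Trees}\label{sec:two}

We now show that $T$ pays for the larger sides of all cuts made by the
algorithm.

\begin{lemma}\label{lem:large}
$\sum_{e\in E(G)}\ell_e\le\DCcost(G,T)$.
\end{lemma}
\begin{proof}
Open an account $(f,y)$ for every edge $f$ and every vertex $y\in C_f$, so
that there are $\DCcost(G,T)$ accounts. For each path $P$ of $G$, let $e$ be
the edge of $P$ that the algorithm deletes first, and use Lemma~\ref{lem:top}
to choose an edge $f$ of $P$ with $V(P)\subseteq C_f$. Name the ends of $P$ so
that they and the two edges occur along $P$ in the order
\[
  x,\quad f,\quad e,\quad y.
\]
If $f=e$, take $x$ in a component of $G[e]-e$ of size $s_e$. The path $P$ pays
$1/s_e$ into the account $(f,y)$.

The paths whose first deleted edge is $e$ are exactly the $s_e\ell_e$ paths of
$G[e]$ through~$e$. Hence the payments add up to $\sum_e\ell_e$, and it remains
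to show that no account receives more than~1.

Consider the paths that pay into a nonempty account $(f,y)$. They share the
segment from $y$ up to and including $f$, and each has its first deleted edge
on this segment. So they all have the same first deleted edge~$e$. Each of them
is determined by its other end $x$, which lies in the component $X$ of
$G[e]-f$ not containing~$y$. Thus the account receives at most $|V(X)|/s_e$.

Finally, $|V(X)|\le s_e$. For $f=e$ this is how $x$ was chosen. For $f\neq e$,
the component of $G[e]-f$ containing $y$ also contains~$e$. It therefore
properly contains a component of $G[e]-e$, and has size greater than~$s_e$. If
$X$ had size greater than $s_e$ as well, then $e$ would not be balanced
in~$G[e]$.
\qed\end{proof}

The approximation guarantee of~\cite{HBBPT21} is immediate.

\begin{theorem}\label{thm:two}
Every balanced clustering $\hat T$ of a tree $G$ satisfies
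\[
  \DCcost(G,\hat T)\le 2\cdot\DCcost(G).
\]
\end{theorem}
\begin{proof}
Since $s_e\le\ell_e$, equation~\eqref{eq:cost} gives
$\DCcost(G,\hat T)\le 2\sum_e\ell_e$. Apply Lemma~\ref{lem:large} with $T$
optimal.
\qed\end{proof}

\section{Vertex Weights and the Tight Ratio}\label{sec:weights}

In this section each vertex $v$ has a weight $w(v)>0$, and the size of a
vertex set or subtree $H$ means its total weight $w(H)$. Balanced edges and the
numbers $s_e,\ell_e$ are defined with this notion of size, and
$\DCcost(G,T)=\sum_f w(C_f)$. Equation~\eqref{eq:cost} and Lemma~\ref{lem:top}
are unaffected.

Lemma~\ref{lem:large} also holds, with the same proof, once the path with ends
$x$ and $y$ pays $w(x)w(y)/s_e$. Indeed, the paths with first deleted edge $e$
still pay $s_e\ell_e/s_e=\ell_e$ in total. As weights are positive, proper
containment still increases size, so $w(X)\le s_e$. The account $(f,y)$ thus
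receives at most $w(X)w(y)/s_e\le w(y)$, and these bounds sum to
$\DCcost(G,T)$.

To improve on Theorem~\ref{thm:two} we bound the smaller sides on their own.
For a subtree $H$, let
\[
  \Lambda(H)=\sum_{v\in V(H)}w(v)\log\frac{w(H)}{w(v)}
\]
be the unnormalized entropy of its weights. With unit weights,
$\Lambda(G)=n\log n$.

\begin{lemma}\label{lem:small}
$2\sum_{e\in E(G)}s_e\le\Lambda(G)\le\DCcost(G,T)$.
\end{lemma}
\begin{proof}
Suppose that deleting an edge splits a subtree $H$ into $A$ and $B$, where
$p=w(A)/w(H)\le 1/2$. Then $\Lambda(H)-\Lambda(A)-\Lambda(B)=w(H)\,h(p)$, with
$h(p)=-p\log p-(1-p)\log(1-p)$. The function $h$ is concave, with $h(0)=0$ and
maximum $h(1/2)=1$. Hence $2p\le h(p)\le 1$, that is,
\begin{equation}\label{eq:split}
  2\,w(A)\le\Lambda(H)-\Lambda(A)-\Lambda(B)\le w(H).
\end{equation}
If all edges of $G$ are deleted one by one, in any order, the middle terms
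telescope to $\Lambda(G)$, because $\Lambda$ is zero on a single vertex.

Deleting the edges as the algorithm does, the left inequality
of~\eqref{eq:split} gives $2\sum_e s_e\le\Lambda(G)$. If instead we always
delete from a current component $H$ an edge $f$ provided by
Lemma~\ref{lem:top}, then $w(H)\le w(C_f)$, and the right inequality gives
$\Lambda(G)\le\sum_f w(C_f)$.
\qed\end{proof}

Together, the two bounds give the theorem of~\cite{Hog24}, along with an
additive guarantee.

\begin{theorem}\label{thm:tight}
Every balanced clustering $\hat T$ of a tree $G$ with positive vertex weights
satisfies
\[
  \DCcost(G,\hat T)\le\DCcost(G)+\tfrac12\Lambda(G)\le\tfrac32\cdot\DCcost(G).
\]
\end{theorem}
\begin{proof}
Let $T$ be optimal. In~\eqref{eq:cost}, bound $\sum_e\ell_e$ by the weighted
form of Lemma~\ref{lem:large}, and $\sum_e s_e$ by Lemma~\ref{lem:small}.
\qed\end{proof}

\section{Conclusion}

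The cost of a balanced clustering consists of two sums, each of which can be
compared directly with any clustering tree. The larger sides cost at most the
optimum, by counting paths, and this alone gives the ratio~2. The smaller sides
cost at most half the optimum, by entropy. The examples of~\cite{CJLM14} show
that the resulting ratio $3/2$ cannot be lowered for weighted trees.

For unweighted trees, the ratio is conjectured in~\cite{HBBPT21} to be
$1+O(1/\log n)$. Theorem~\ref{thm:tight} bounds the additive error by
$\frac12 n\log n$, and so confirms this for trees with
$\DCcost(G)=\Omega(n\log^2 n)$. Our argument does not decide the remaining
range. What is the worst ratio on unweighted trees whose optimum is of order
$n\log n$?

\end{document}
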